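# Splitting for Discontinuous Random Variables: A Direct Proof of the Poisson Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** Walter (2015) showed that, with the help of uniform labels, the steps of an increasing random walk below a threshold $x$ can be counted so that the count is Poisson with parameter $-\log \mathrm P[X>x]$, whatever the atoms of $X$. We prove this theorem from the chain rule and the symmetry of a product measure. The proof does not separate the atoms from the continuous part, does not reduce to the continuous case, and uses no Poisson process. The same identity gives the other theoretical results of that paper, including the optimality of its two minimal variance unbiased estimators. We also point out a one-line omission in its pseudo-code.

**AMS Subject Classification.** 65C05, 60G70, 62G05.

**Keywords.** Rare event simulation, Multilevel Splitting, Last Particle Algorithm, records.

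## Introduction

The failure of a system is often modelled as the event that the real output $X$ of a numerical code exceeds a threshold $x$. When $p=\mathrm P[X>x]$ is small, crude Monte Carlo needs about $1/p$ runs to see a single failure. Splitting methods approach the threshold in steps. In the idealised Last Particle Algorithm, each sample is drawn conditionally above the previous one. If $X$ has no atom, the number of samples not exceeding $x$ is Poisson with parameter $-\log p$ (Guyader et al. [5], Huber and Schott [6]). Then $N$ independent runs with total count $M$ give the unbiased estimator $(1-1/N)^M$.

Atoms destroy this law. Simonnet [11] found the law that replaces it when there are finitely many of them. Bréhier et al. [2] proved unbiasedness for splitting algorithms that allow ties, and Fowlie et al. [3] discuss the same difficulty for nested sampling. Walter [13] treated an arbitrary $X$ and gave three unbiased estimators. His main theorem [13, Theorem 1.13] restores the Poisson law exactly: each sample receives a uniform label, and a repeated value is counted only when its label is accepted.

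Walter's proof splits the walk into a continuous part and one geometric run per atom. This decomposition rests on Simonnet's analysis and a passage to the limit. The continuous theorem is then applied to each piece, and the pieces are joined by the renewal property of the Poisson process.

The shortest other arguments we know start from Skilling's idea that labels break ties [12] (see also Murray [7]), so that the accepted samples are records without ties. One may then make them uniform with the distributional transform [9], show that their logarithms have independent exponential spacings [6, Theorem 2.1], and count the points of the resulting Poisson process. One may also embed them in an i.i.d. sequence, apply Rényi's theorem on record indicators [8], and average a generating function over a geometric sample size.

Our aim is to show that none of these further steps is needed. Once the accepted samples are identified, the chain rule gives
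$$
\mathrm P[M=k]=p\,\Lambda^{\otimes k}\{y_1<\dots<y_k\}=p\,\frac{\lambda^k}{k!}
$$
for an atomless measure $\Lambda$ of finite mass $\lambda$. This mass need not be computed, because the probabilities add up to one, which forces $\lambda=-\log p$.

The ingredients are classical. The labels come from [12, 13], and the chain rule formula is a form of the joint density of record values [1]. What we add is their direct use on the labelled space, with normalisation taking the place of the continuous theorem. The same formula also replaces the other proofs in [13].

Section 1 states the results, and Section 2 gives two examples. The proofs are in the Appendix, where the first two together prove the main theorem. Statement numbers in [13] refer to its arXiv version.

## 1. Rare event simulation for an arbitrary random variable

Throughout, $X$ is a real random variable with arbitrary law $\mu$. As in [13], the threshold $x$ satisfies $p=\mathrm P[X>x]>0$, and conditional sampling is exact.

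### 1.1. The increasing random walk

Let $(E,\nu)$ be either $(\mathbb R,\mu)$ or the *labelled space* $(\mathbb R\times[0,1],\ \mu\otimes\mathcal U[0,1])$. The latter is ordered lexicographically: $(a,u)<(a',u')$ if $a<a'$, or if $a=a'$ and $u<u'$. Let $I$ be the set of states whose first coordinate is at most $x$, so that $\nu(E\setminus I)=p$. The symbol $\prec$ stands for $<$ (*strict* case) or $\le$ (*non-strict* case).

**Definition 1.1** (Increasing random walk). Draw $Y_1\sim\nu$. As long as $Y_n\in I$, draw $Y_{n+1}$ from $\nu$ conditioned on $\{z: Y_n\prec z\}$. The *trajectory* is the list $(Y_1,\dots,Y_L)$ of the states lying in $I$. It may be empty.

For $y\in I$, set
$$
G(y)=\nu\{z:y\prec z\},\qquad \Lambda(dy)=\frac{\nu(dy)}{G(y)}.
$$
Since $G\ge p$, the measure $\Lambda$ on $I$ is finite.

**Lemma 1.2** (Law of the trajectory). *The length $L$ is almost surely finite, and for $k\ge0$,*
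$$
\mathrm P[L=k,\ Y_1\in dy_1,\dots,Y_k\in dy_k]=p\,\mathbf 1_{y_1\prec\dots\prec y_k}\,\Lambda(dy_1)\cdots\Lambda(dy_k).\tag{1}
$$

### 1.2. Laws of the counting random variables

The following algorithm runs the non-strict walk on $\mathbb R$ and counts some of its steps. All labels are drawn independently.

**Algorithm 1** (Pure Poisson count, after [13]).

1. Set $M=0$, $n=1$ and $y=(-\infty,0)$. Draw $X_1\sim\mu$ and $U_1\sim\mathcal U[0,1]$.
2. While $X_n\le x$:
   - if $(X_n,U_n)>y$, *accept* this pair: set $y=(X_n,U_n)$ and $M=M+1$;
   - draw $X_{n+1}\sim\mu(\,\cdot\mid X\ge X_n)$ and $U_{n+1}\sim\mathcal U[0,1]$, and set $n=n+1$.
3. Return $M$ and $(X_n)_n$.

Thus a new value is always counted. A repeated value is counted when its label exceeds the last accepted label.

**Theorem 1.3** ([13, Theorem 1.13]). *For every law $\mu$, the count $M$ returned by Algorithm 1 is Poisson with parameter $-\log p$.*

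**Remark 1.4.** Algorithm 1 is the acceptance–rejection scheme described in the text of [13, Section 1.3] and used in its proof. The pseudo-code printed there tests $U_{n+1}>U_n$ even when $U_n$ was rejected. Adding "else $U_{n+1}=U_n$" to that test gives Algorithm 1. Without this line the statement is false (Section 2.1).

The next results concern $N$ independent walks on $\mathbb R$, all strict or all non-strict. They are not used for Theorem 1.3. Let $V$ be the sequence obtained by merging and sorting the $N$ trajectories. Let $Q$ be the measure on finite non-decreasing sequences in $I$ that equals $\Lambda^{\otimes m}$ on those of length $m$, with mass $1$ on the empty sequence. If the runs of equal values of $v$ have lengths $r_1,\dots,r_l$, put
$$
c_N(v)=\prod_{i=1}^l b_N(r_i),\qquad 
b_N(r)=\begin{cases}\binom{N-1+r}{r}&\text{(non-strict case),}\\[3pt] \binom Nr&\text{(strict case).}\end{cases}
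$$

**Lemma 1.5** (Law of the merged sequence). *Exactly $c_N(v)$ $N$-tuples of trajectories merge into $v$, and given $V=v$ they are equally likely. The law of $V$ is $p^Nc_N(v)\,Q(dv)$.*

Let $D_x$ be the set of atoms of $\mu$ in $(-\infty,x]$. Following [13], write
$$
\Delta_d=\frac{\mathrm P[X>d]}{\mathrm P[X\ge d]},\qquad p_{\rm pois}=\frac{p}{\prod_{d\in D_x}\Delta_d}.
$$
Let $R_d$ be the number of terms of $V$ equal to $d$, and $K$ the number of terms outside $D_x$.

**Proposition 1.6** (Law of the uncorrected counts). *The variables $K$ and $(R_d)_{d\in D_x}$ are independent. The variable $K$ is Poisson with parameter $-N\log p_{\rm pois}$. In the non-strict case, $R_d$ is negative binomial: it counts the failures before $N$ successes of probability $\Delta_d$. In the strict case, $R_d$ is binomial with parameters $N$ and $1-\Delta_d$.*

For $N=1$ this gives [13, Propositions 1.6 and 1.7]. In the language of records, the strict case goes back to Shorrock [10].

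### 1.3. Probability estimators

From now on $N\ge2$.

**Corollary 1.7** ([13, Corollary 1.14]). *Let $M_1,M_2,\dots$ be independent outputs of Algorithm 1. The pure Poisson estimator $(1-1/N)^{M_1+\dots+M_N}$ is unbiased, has variance $p^2(p^{-1/N}-1)$, and converges almost surely to $p$ as $N\to\infty$.*

Walter's other two estimators come from one formula. The first trajectory is empty with probability $p$. By Lemma 1.5, the conditional probability of this event given $V$ is
$$
\widehat p=\frac{c_{N-1}(V)}{c_N(V)}=
\begin{cases}\displaystyle\prod_{i=1}^l\frac{N-1}{N-1+r_i}&\text{(non-strict case),}\\[10pt]
\displaystyle\prod_{i=1}^l\Big(1-\frac{r_i}{N}\Big)&\text{(strict case).}\end{cases}\tag{2}
$$
Hence $\widehat p$ is unbiased. Girshick, Mosteller and Savage [4] used such ratios of path counts for sequential binomial sampling.

To state optimality, call *unbiased estimator* any function of the $N$ walks, and possibly of independent random numbers, whose mean is $\mu(x,\infty)$ for every $\mu$ with $\mu(x,\infty)>0$.

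**Proposition 1.8** ([13, Propositions 1.11 and 1.12]). *In each case, $\widehat p$ has minimal variance among unbiased estimators, at every $\mu$. In the strict case,*
$$
\operatorname{var}[\widehat p]=p^2\Big(p^{-1/N}\prod_{d\in D_x}\frac{\Delta_d(N-1)+1}{N\Delta_d^{1-1/N}}-1\Big).\tag{3}
$$
*In the non-strict case, with $N\ge3$ for the upper bound,*
$$
p^2\big(p_{\rm pois}^{-1/N}-1\big)\le\operatorname{var}[\widehat p]\le p^2\Big(p_{\rm pois}^{-1/N}\Big(\frac{N-1}{N-2}\Big)^{\#D_x}-1\Big).\tag{4}
$$

## 2. Examples

### 2.1. Bernoulli random variable

Let $\mathrm P[X=1]=p=1-\mathrm P[X=0]$ with $0<p<1$, and take $x=0$. The non-strict walk stays at $0$ for $L$ steps, where $\mathrm P[L=k]=p(1-p)^k$.

The pseudo-code of [13], read literally, returns
$$
M'=\mathbf 1_{L\ge1}+\#\{1\le n<L:U_{n+1}>U_n\}.
$$
Each comparison succeeds with probability $1/2$, so
$$
\mathrm E[M']=\frac{\mathrm E[L]+\mathrm P[L\ge1]}2=\frac{p^{-1}-p}2=\sinh(-\log p)>-\log p.
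$$
The correction in Remark 1.4 is therefore necessary. Algorithm 1 counts the records of $U_1,\dots,U_L$, whereas $M'$ counts the first label and the ascents.

### 2.2. Random variable with dense atoms

Let $(q_j)_{j\ge1}$ enumerate the rationals of $(0,1)$, and take
$$
\mu=\tfrac12\,\mathcal U[0,1]+\tfrac12\sum_{j\ge1}2^{-j}\delta_{q_j},\qquad 0<x<1.
$$
No open subinterval of $[0,1]$ is free of atoms, so the walk cannot be cut into continuous stretches between them. The upper bound in (4) is also infinite.

The proofs below apply unchanged. Moreover, the pure Poisson estimator is one of the competitors in Proposition 1.8, so the non-strict estimator still satisfies $\operatorname{var}[\widehat p]\le p^2(p^{-1/N}-1)$.

## 3. Conclusion

The trajectory of an increasing random walk has constant density $p$, on the ordered sequences, with respect to a product measure. When labels remove the ties, symmetry turns this fact into the Poisson law. When ties are kept, counting the ways to share them among $N$ walks gives the two optimal estimators. As in [13], the effect of replacing exact conditional sampling by a Markov chain approximation is not covered.

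## Appendix

**Proof of Lemma 1.2.** Each draw leaves $I$ with conditional probability at least $p$. So $L$ is finite and has moments of all orders. For $k=0$, both sides of (1) equal $p$. For $k\ge1$ and $y_1\prec\dots\prec y_k$ in $I$, the chain rule gives
$$
\nu(dy_1)\,\frac{\nu(dy_2)}{G(y_1)}\cdots\frac{\nu(dy_k)}{G(y_{k-1})}\,\frac{p}{G(y_k)}=p\,\Lambda(dy_1)\cdots\Lambda(dy_k).\qquad\square
$$

**Proof of Theorem 1.3.** We work on the labelled space, where the first pair has law $\nu$. Suppose that $y=(a,u)$ has just been accepted, and let $B=\{z:z>y\}$. A rejected pair has first coordinate $a$. So, until one of them falls in $B$, the next pairs are independent draws from $\rho=\nu(\,\cdot\mid[a,\infty)\times[0,1])$. The conditioning set contains $B$, and $\rho(B)\ge p>0$. Whatever the past, the first pair to fall in $B$ thus lies in a given Borel set $A\subset B$ with probability
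$$
\sum_{j\ge0}(1-\rho(B))^j\rho(A)=\frac{\nu(A)}{\nu(B)}.
$$
Hence the accepted pairs form the trajectory of the strict walk, and $M$ is its length.

Because of the labels, $\Lambda$ has no atom. By Fubini's theorem, $\Lambda^{\otimes k}$-almost every $k$-tuple has distinct entries, and by symmetry the $k!$ orderings have equal mass. With $\lambda=\Lambda(I)$, formula (1) gives
$$
\mathrm P[M=k]=p\,\Lambda^{\otimes k}\{y_1<\dots<y_k\}=p\,\frac{\lambda^k}{k!}.
$$
Summing over $k$ yields $1=pe^{\lambda}$. So $M$ is Poisson with parameter $\lambda=-\log p$. $\square$

**Proof of Lemma 1.5.** Tag each state with the index of its walk, then sort by state and, within a run, by index. This is a bijection from $N$-tuples of trajectories onto the pairs $(v,j)$ in which $v$ is non-decreasing of some length $m$, $j\in\{1,\dots,N\}^m$, and $j_i\prec j_{i+1}$ whenever $v_i=v_{i+1}$. A run of length $r$ can be tagged in $b_N(r)$ ways, so $v$ admits $c_N(v)$ tag sequences.

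For fixed $j$, the bijection is a permutation of coordinates, which preserves $\Lambda^{\otimes m}$. By (1), the tagged sequence therefore has constant density $p^N$ on these pairs, with respect to the product of $Q$ and counting measure. The conditional and marginal laws follow. $\square$

**Proof of Proposition 1.6.** Put $\lambda_c=\Lambda(I\setminus D_x)$. Fix $k\ge0$ and non-negative integers $(n_d)$ with finite sum. A sorted sequence containing each $d\in D_x$ exactly $n_d$ times, and $k$ other terms, is determined by those other terms. They form an arbitrary sorted $k$-tuple in $I\setminus D_x$, where $\Lambda$ has no atom. As above, these tuples have total mass $\lambda_c^k/k!$ and almost all have distinct entries. Each entry then contributes a factor $b_N(1)=N$ to $c_N$. By Lemma 1.5,
$$
\mathrm P[K=k,\ R_d=n_d\text{ for all }d]=p^N\,\frac{(N\lambda_c)^k}{k!}\prod_{d\in D_x} b_N(n_d)\,\Lambda\{d\}^{n_d}.\tag{5}
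$$
We have $\Lambda\{d\}=1-\Delta_d$ in the non-strict case and $\Lambda\{d\}=\Delta_d^{-1}-1$ in the strict case. In both, the binomial series gives
$$
\sum_{r\ge0}b_N(r)\,\Lambda\{d\}^r=\Delta_d^{-N}.\tag{6}
$$
Summing (5) over $k$ and $(n_d)$ yields $1=p^Ne^{N\lambda_c}\prod_d\Delta_d^{-N}$, that is, $e^{-\lambda_c}=p_{\rm pois}$. Substituting $p^N=e^{-N\lambda_c}\prod_d\Delta_d^N$ in (5) gives the product of the announced laws. $\square$

**Proof of Corollary 1.7.** Theorem 1.3 gives $\mathrm E[z^{M_1+\dots+M_N}]=p^{N(1-z)}$. Taking $z=1-1/N$ and $z=(1-1/N)^2$, the first two moments of the estimator are $p$ and $p^{2-1/N}$. Its logarithm is $N\log(1-1/N)\cdot N^{-1}\sum_{i\le N}M_i$, which tends to $\log p$ by the strong law of large numbers. $\square$

**Proof of Proposition 1.8.** *Optimality.* Fix $\mu$ and a measurable $f:I\to[0,1]$. We first construct a law $\mu_f$ whose associated measure is $f\Lambda$. For $y\in[-\infty,x]$, set
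$$
H(y)=1+\sum_{k\ge1}(f\Lambda)^{\otimes k}\{y\prec y_1\prec\dots\prec y_k\}.
$$
Summing (1) shows that $1\le H\le1/p$. Fubini's theorem gives
$$
H(y)=1+\int_I\mathbf 1_{y\prec z}\,H(z)f(z)\,\Lambda(dz).
$$
Therefore
$$
\mu_f=\frac{Hf\Lambda+\mu(\,\cdot\mid X>x)}{H(-\infty)}
$$
is a probability measure with $\mu_f\{z:y\prec z\}=H(y)/H(-\infty)$ for $y\in I$. Its associated measure is $f\Lambda$, and $p_f:=\mu_f(x,\infty)>0$.

Under both $\mu$ and $\mu_f$, the states at which the walks leave $I$ are independent of the trajectories and have law $\mu(\,\cdot\mid X>x)$. By (1), the law of the data under $\mu_f$ thus has density $(p_f/p)^N\prod_if(V_i)$ with respect to their law under $\mu$. If $T$ is an unbiased estimator, then $T-\widehat p$ has mean zero under $\mu_f$, so
$$
\mathrm E_\mu\Big[(T-\widehat p)\prod_if(V_i)\Big]=0.
$$
As $f$ varies, these products form a family of bounded variables that contains $1$ and is closed under multiplication. The family generates $\sigma(V)$, since it contains $2^{-\#\{i:V_i\le t\}}$ for every $t\le x$. The functional monotone class theorem gives $\mathrm E_\mu[T\mid V]=\widehat p$. Hence $\operatorname{var}[T]\ge\operatorname{var}[\widehat p]$.

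*Variance.* Put $\varphi(r)=b_{N-1}(r)/b_N(r)\in[0,1]$ wherever $b_N(r)>0$. Almost surely, $\widehat p=(1-1/N)^K\prod_d\varphi(R_d)$. Proposition 1.6 and bounded convergence give
$$
\mathrm E[\widehat p^{\,2}]=p_{\rm pois}^{2-1/N}\prod_{d\in D_x}\mathrm E[\varphi(R_d)^2].\tag{7}
$$
In the strict case, $N\varphi(R_d)$ is binomial with parameters $N$ and $\Delta_d$. So $\mathrm E[\varphi(R_d)^2]=\Delta_d(\Delta_d(N-1)+1)/N$, and (3) follows.

In the non-strict case, (6) gives $\mathrm E[b_{N-s}(R_d)/b_N(R_d)]=\Delta_d^s$ for integers $1\le s<N$. Taking $s=1$ and using Jensen's inequality, we get $\mathrm E[\varphi(R_d)^2]\ge\Delta_d^2$. For $N\ge3$,
$$
\varphi(r)^2\le\frac{(N-1)^2}{(N-1+r)(N-2+r)}=\frac{N-1}{N-2}\,\frac{b_{N-2}(r)}{b_N(r)},
$$
so taking $s=2$ gives $\mathrm E[\varphi(R_d)^2]\le\frac{N-1}{N-2}\Delta_d^2$. Inserting both bounds in (7) proves (4). $\square$

## References

[1] B. C. Arnold, N. Balakrishnan and H. N. Nagaraja. *Records*. Wiley, 1998.

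[2] C.-E. Bréhier, M. Gazeau, L. Goudenège, T. Lelièvre and M. Rousset. Unbiasedness of some generalized adaptive multilevel splitting algorithms. *Ann. Appl. Probab.* 26 (2016). arXiv:1505.02674.

[3] A. Fowlie, W. Handley and L. Su. Nested sampling with plateaus. *Mon. Not. R. Astron. Soc.* 503 (2021). arXiv:2010.13884.

[4] M. A. Girshick, F. Mosteller and L. J. Savage. Unbiased estimates for certain binomial sampling problems with applications. *Ann. Math. Statist.* 17 (1946).

[5] A. Guyader, N. Hengartner and E. Matzner-Løber. Simulation and estimation of extreme quantiles and extreme probabilities. *Appl. Math. Optim.* 64 (2011).

[6] M. Huber and S. Schott. Random construction of interpolating sets for high-dimensional integration. *J. Appl. Probab.* 51 (2014). arXiv:1112.3692.

[7] I. Murray. *Advances in Markov chain Monte Carlo methods*. PhD thesis, University College London, 2007.

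[8] A. Rényi. Théorie des éléments saillants d'une suite d'observations. *Ann. Fac. Sci. Univ. Clermont-Ferrand* 8 (1962).

[9] L. Rüschendorf. On the distributional transform, Sklar's theorem, and the empirical copula process. *J. Statist. Plann. Inference* 139 (2009).

[10] R. W. Shorrock. On record values and record times. *J. Appl. Probab.* 9 (1972).

[11] E. Simonnet. Combinatorial analysis of the adaptive last particle method. *Stat. Comput.* 26 (2016).

[12] J. Skilling. Nested sampling for general Bayesian computation. *Bayesian Anal.* 1 (2006).

[13] C. Walter. Rare event simulation and splitting for discontinuous random variables. *ESAIM Probab. Stat.* 19 (2015), 794–811. arXiv:1507.00919.
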